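Claude

*Autonomous unpublished manuscript*

UDC 519.853

# ON THE NUMBER OF LONG STEPS IN GRADIENT DESCENT WITH AN ADDITIONAL DIVISION OF THE PARAMETER

**Abstract.** In Maergoiz's rule a trial parameter is divided by $p>1$ until the function decreases, and is then divided once more. For gradient descent with this rule we count the steps preceding the first step shorter than $\delta D$, where $D<\infty$ is the diameter of the initial level set. For fixed $p$, as $\delta\to0$ and $n\delta^2\to\infty$, the logarithm of the worst count over convex $C^1$ functions of $n$ variables is asymptotic to $\frac{n}{2\delta^2}\ln\frac{p}{p-1}$. The examples are smooth and strongly convex, with unrestricted condition number. On such functions the path can have length $(p/(p-1))^{(1/64-o(1))n^2}D$. The same results hold for steepest descent with relaxation factor $1/p$.

---

Maergoiz ([1]) replaced the one-dimensional minimization in the method of steepest descent by finitely many comparisons of function values, followed by one additional division of the parameter. He proved convergence for strongly convex functions, with estimates involving bounds on the Hessian. It is natural to ask what the additional division guarantees independently of these bounds.

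Guarantees of this kind are known for other processes. Continuous steepest descent curves of convex functions of $n$ variables are at most $2^{O(n\log n)}$ times longer than their diameter ([2], see also [3]). Length bounds depending only on $n$ also hold for gradient descent with parameter at most the reciprocal of the Lipschitz constant of the gradient ([4], [5]), and for backtracking with the descent-lemma test ([5]). The lower bound given in ([4]) is of order $\sqrt n$. These upper bounds use the fact that no step increases the distance to a later point, which can fail for the rule of ([1]). With exact line search, the iterates need not converge even for a smooth convex function of two variables ([6]).

Below we bound the time at which the usual test on the length of a step stops the gradient process of ([1]), uniformly over convex functions with bounded initial level set. We then construct strongly convex examples which attain the leading term of the exponent when $\delta\to0$ and $n\delta^2\to\infty$. The examples also give paths of length $2^{\Omega(n^2)}D$, which is impossible for continuous descent.

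Let $f\in C^1(E^n)$ be convex, and put

$$\mathfrak M_k=\{X: f(X)\le f(X^k)\};\qquad D=\operatorname{diam}\mathfrak M_0;\qquad 0<D<\infty. \tag{1}$$

Fix $t>0$ and $p>1$, and write $q=1-1/p$. We consider the process

$$Y^k=X^k-t^k\nabla f(X^k);\qquad X^{k+1}=X^k-\frac{t^k}{p}\nabla f(X^k);\qquad V^k=X^{k+1}-X^k, \tag{2}$$

with either of two rules.

- **Rule A** ([1]): $t^k$ is the first of the numbers $t,t/p,t/p^2,\dots$ for which $f(Y^k)<f(X^k)$.
- **Rule B** (relaxed steepest descent, see ([7])): $t^k$ minimizes $f(Y^k)$.

If $\nabla f(X^k)=0$, we put $X^{k+1}=Y^k=X^k$. Under both rules convexity gives

$$\begin{gathered}Y^k=X^k+pV^k\in\mathfrak M_k;\qquad X^{k+1}=qX^k+(1-q)Y^k;\qquad \mathfrak M_{k+1}\subset\mathfrak M_k;\\ (V^k,Z-X^k)\ge0\quad\text{for } Z\in\mathfrak M_k.\end{gathered} \tag{3}$$

For $0<\delta<1$ call a step *long* if $\|V^k\|\ge\delta D$. Denote by $K_n(\delta)$ the supremum, over all $f$ and $X^0$ as in (1), of the number of consecutive long steps with which the process begins. All statements about $K_n(\delta)$ apply to each of the two rules.

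**Theorem 1.** *If $m=\min(n,\lceil\delta^{-2}\rceil)$ and $\eta=\delta q^m/(m+1)^2$, then*

$$K_n(\delta)\le (n+1)^2\,(4/\eta)^{(n+1)/2}. \tag{4}$$

**Proof.** We use only (3) and the convexity of the sets $\mathfrak M_k$, so we may take $D=1$. Suppose that the steps $a,\dots,a+m$ are long, and put $e_j=V^j/\|V^j\|$. We claim that

$$(e_j,Z-X^j)<-\eta\quad\text{for some } j\in\{a,\dots,a+m\},\ Z\in\mathfrak M_a. \tag{5}$$

Otherwise each affine function $h_j(Z)=(e_j,Z-X^j)+\eta$ is nonnegative on $\mathfrak M_a$. By (3), $h_j(X^{i+1})\ge qh_j(X^i)$ for $i\ge a$. Since $h_j(X^j)=\eta$, we get $0\le h_j(X^i)\le\eta q^{-m}$ for $a\le i\le j$. Subtracting consecutive values gives

$$\frac{|(e_j,V^i)|}{\|V^i\|}\le\frac{\eta q^{-m}}{\delta},\qquad a\le i<j\le a+m. \tag{6}$$

The right side equals $(m+1)^{-2}$. Hence the least eigenvalue of the Gram matrix of $e_a,\dots,e_{a+m}$ is at least $1-m/(m+1)^2>m/(m+1)$. If $m=n$, this gives $n+1$ linearly independent vectors in $E^n$. If $m\ge\delta^{-2}$, it gives

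$$\|X^{a+m+1}-X^a\|^2>\frac m{m+1}\sum_{j=a}^{a+m}\|V^j\|^2\ge m\delta^2\ge1.$$

Both are impossible, and (5) follows.

We now count caps, as in the approximation of convex bodies by polyhedra ([8], [9]). Let $U$ be the unit ball of $E^n$ and $\omega_n$ its volume. For $j$ and $Z$ from (5), the cap

$$\{Z+W:\ W\in U,\ (e_j,W)\le-1+\eta\}$$

lies in $\mathfrak M_a+U$. By (3) it does not meet $\mathfrak M_{a+m+1}+U$. It contains a cone of height $\eta$ and base radius $\sqrt\eta$, so its volume is at least $\omega_{n-1}\eta^{(n+1)/2}/n$.

Disjoint groups of $m+1$ consecutive long steps therefore give disjoint caps in $\mathfrak M_0+U$. The volume of this set is at most $2^n\omega_n\le2^{n+1}\omega_{n-1}$. There are thus at most $n(4/\eta)^{(n+1)/2}$ such groups, which implies (4). The theorem is proved.

The factor $q^m$ in $\eta$ came from applying the same inequality $m$ times in succession. The following example shows that this loss does occur, and that it can be repeated at almost as many places, on the logarithmic scale, as the count of caps allows.

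**Theorem 2.** *Let the integers $d,b,r$ satisfy*

$$d\ge2p;\qquad 4p^3q^{d-1}\le1;\qquad b\ge2;\qquad r\ge1;\qquad b(2d+r+1)\le n. \tag{7}$$

*Then there exist a strongly convex $f\in C^\infty(E^n)$, a point $X^0$, and an integer*

$$K\ge\left(\frac{c\,q^{-d}}{b^3d^2}\right)^{r(b-1)/2},\qquad c=\frac{q^2}{64p(p^2+2)}, \tag{8}$$

*such that rules A and B produce the same points $X^0,\dots,X^K$, and*

$$\|V^k\|\ge\frac{D}{\sqrt d+2p},\qquad 0\le k<K. \tag{9}$$

**Proof.** We first construct a closed polygon which violates the inequalities $(V^k,Y^j-X^k)\ge0$ only by an exponentially small amount. It is specified by a circulant Gram matrix, a device used for cycles of another method in ([10]). We then turn parts of the polygon into new directions on each circuit, which removes the violations for $j\ge k$. Finally we fit a function to the resulting points. The plan of prescribing the geometry before the function is that of ([6]).

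Put

$$N=2bd;\qquad \sigma=pq^{d-1};\qquad \kappa=\frac q{bN};\qquad \theta^2=\frac{16(p^2+2)N\sigma}{\kappa}. \tag{10}$$

Then $N\ge8p$, $p^2\sigma\le1/4$, and $\theta^{-2}$ is the expression in parentheses in (8).

*The polygon.* For $1\le i<N$ define weights $g_i$ by

$$g_i=g_{N-i}=q^{d-i}\quad(2\le i\le d),$$

all other weights being zero. In particular $g_1=0$. Let $F_m=g_1+\dots+g_m$ and $F_0=0$. Then

$$F_m=pq^{d-m}-\sigma\quad(1\le m\le d);\qquad s^2:=F_{N-1}=2F_d=2(p-\sigma)>1. \tag{11}$$

On $N$-periodic real sequences $\xi$ consider the quadratic form

$$G(\xi)=\frac12\sum_{k=0}^{N-1}\sum_{i=1}^{N-1}g_i(\xi_{k+i}-\xi_k)^2.$$

Its matrix has entries $G_{kk}=s^2$ and $G_{k,k+i}=-g_i$. Any two residues modulo $N$ are joined by a simple path of fewer than $N$ moves $\pm d$, $\pm(d-1)$. These moves have weights $1$ and $q$, since $d\ge3$. By the Cauchy inequality,

$$(\max\xi-\min\xi)^2\le NG(\xi)/q. \tag{12}$$

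Next define an $N$-periodic sequence by $\varphi_0=0$ and

$$\varphi_k=1-\frac{k-1}{2N}\quad(1\le k\le N-d);\qquad \varphi_k=q\varphi_{k-1}\quad(N-d<k<N).$$

Put $\Delta_k=\varphi_{k+1}-\varphi_k$ and $\psi_k=\varphi_k+p\Delta_k$. Then $\Delta_0=1$, while $\Delta_1,\dots,\Delta_{N-1}$ are negative and have sum $-1$. Direct substitution gives

$$\begin{gathered}\Delta_k=-\frac1{2N}\quad(1\le k<N-d);\\ \frac14\le\psi_k\le p\quad(0\le k<N-d);\qquad -\sigma\le\psi_k\le0\quad(N-d\le k<N).\end{gathered} \tag{13}$$

For every $\nu$, the sum $\sum_{k=0}^{N-1}\Delta_{k-2d\nu}\xi_k$ is the difference between one value of $\xi$ and a convex combination of the others. By (10) and (12), the form

$$G(\xi)-\kappa\sum_{\nu=0}^{b-1}\Big(\sum_{k=0}^{N-1}\Delta_{k-2d\nu}\,\xi_k\Big)^2$$

is therefore nonnegative. It vanishes on constants, so its matrix is the Gram matrix of $N$ vectors in $E^{N-1}$ with zero sum. Write these vectors as $C^{k+1}-C^k$, where the sequence $C^k$ is $N$-periodic.

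*The turns.* A maximal $\theta$-separated subset of the unit ball of $E^r$ has $M\ge\theta^{-r}$ elements. Lifting it to a hemisphere gives $M$ unit vectors in $E^{r+1}$ at mutual distances at least $\theta$. Put $K=M^{b-1}$, so that (8) holds.

We use the existence of de Bruijn sequences ([11]): over any alphabet of $M$ letters there is a sequence of period $M^{b-1}$ in which every word of length $b-1$ begins at exactly one position per period. Let $(u_i)_{i\in\mathbb Z}$ be such a sequence of our unit vectors.

For $0\le\nu<b$ put $u^\nu(k)=u_i$, where $i$ is determined by

$$i\equiv\nu\pmod b,\qquad 0\le k-2di<N.$$

Define points of $E^{N-1}\times(E^{r+1})^b$ by

$$X^k=\Big(C^k,\ \big(\sqrt\kappa\,\varphi_{k-2d\nu}\,u^\nu(k)\big)_{\nu=0}^{b-1}\Big), \tag{14}$$

and set $V^k=X^{k+1}-X^k$, $Y^k=X^k+pV^k$. The vector $u^\nu(k+1)$ can differ from $u^\nu(k)$ only if $\varphi_{k+1-2d\nu}=0$. Hence the $\nu$-th blocks of $V^k$ and $Y^k$ are, respectively,

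$$\sqrt\kappa\,\Delta_{k-2d\nu}\,u^\nu(k),\qquad \sqrt\kappa\,\psi_{k-2d\nu}\,u^\nu(k).$$

If all the $u_i$ are replaced by one unit vector, (14) becomes a closed polygon whose sides have Gram matrix $G$. We mark quantities belonging to this polygon by a bar. For $0\le m<N$ we have $(\bar V^k,\bar X^{k-m}-\bar X^k)=F_m$. The numbers $B_m=(\bar V^k,\bar Y^{k-m}-\bar X^k)$ thus satisfy $B_m=F_{m-1}-(p-1)g_m$ for $m\ge1$. By (11),

$$B_0=ps^2;\qquad B_1=0;\qquad B_m=-\sigma\quad(2\le m\le d);\qquad 1-\sigma\le B_m\le s^2\quad(d<m<N). \tag{15}$$

Returning to (14), let $m$ be the residue of $k-j$ modulo $N$. Then

$$h_{kj}:=(V^k,Y^j-X^k)=B_m-\frac\kappa2\sum_{\nu=0}^{b-1}\|u^\nu(k)-u^\nu(j)\|^2\,\Delta_{k-2d\nu}\,\psi_{j-2d\nu}. \tag{16}$$

We shall prove that

$$p^2\sigma\le h_{kj}<p^2s^2,\qquad 0\le k\le j\le K. \tag{17}$$

The correction to $B_m$ in (16) has modulus at most $2p\kappa b=2(p-1)/N$. This is less than both $1/4$ and $p(p-1)s^2$. With (15), this proves the upper bound in all cases, and the lower bound when $m=0$ or $m>d$.

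Now let $1\le m\le d$. Then $j=k-m+\ell N$ with $\ell\ge1$, and $\ell b\le(K+d)/(2d)<K$. Exactly $b-1$ consecutive integers $i$ satisfy

$$d\le k-2di<N-d.$$

For the corresponding blocks we have $u^\nu(k)=u_i$ and $u^\nu(j)=u_{i+\ell b}$. Moreover $\Delta_{k-2d\nu}=-1/(2N)$ and $\psi_{j-2d\nu}\ge1/4$ by (13), so each of these blocks makes a nonnegative contribution to (16). Since $0<\ell b<K$, the de Bruijn property gives $u_i\ne u_{i+\ell b}$ for at least one of them. That block contributes at least $\kappa\theta^2/(16N)$.

One block remains. If $k-2d\nu\equiv0\pmod N$ for this block, then $\psi_{j-2d\nu}\le0$, and its contribution is nonnegative. Otherwise $-1\le\Delta_{k-2d\nu}<0$ and $\psi_{j-2d\nu}\ge-\sigma$, and its contribution is at least $-2\kappa\sigma\ge-\sigma$. Consequently

$$h_{kj}\ge-2\sigma+\frac{\kappa\theta^2}{16N}=p^2\sigma,$$

and (17) is established.

*Lengths and angles.* All steps have length $s$. Since $g_1=0$, consecutive steps are orthogonal unless some $u^\nu$ changes between them. At most one block changes at a time, and its two increments are then $\Delta_{N-1}=-\varphi_{N-1}$ and $\Delta_0=1$. Therefore

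$$0\le(V^k,V^{k+1})\le2\kappa\varphi_{N-1}\le\sigma. \tag{18}$$

Let $W^k$ be the component of $V^{k+1}$ orthogonal to $V^k$. The vector $Y^k-X^{k+1}$ is parallel to $V^k$. Thus (17) and (18) give, for $0\le k<j\le K$,

$$(W^k,Y^j-Y^k)=h_{k+1,j}-\frac{(V^k,V^{k+1})}{s^2}(h_{kj}-s^2)\ge p^2\sigma-(p^2-1)\sigma>0. \tag{19}$$

For the closed polygon and $0\le m<N$,

$$\|\bar X^{k+1}-\bar X^{k-m}\|^2-\|\bar X^k-\bar X^{k-m}\|^2=s^2-2F_m.$$

This is at most $s^2$ for $m<d$, and is nonpositive for $m\ge d$. All squared distances between its vertices are therefore at most $ds^2$. The turns add at most $4\kappa b<s^2$ to a squared distance, and $\|Y^k-X^{k+1}\|=(p-1)s$. Hence the convex hull $\Omega$ of the points

$$X^0,\ X^1,\ Y^0,\ X^2,\ Y^1,\ \dots,\ X^K,\ Y^{K-1} \tag{20}$$

has diameter at most $s(\sqrt d+2p-1)$.

Append to $X^k$ one more coordinate $\beta k$, with $\beta>0$ small, and recompute $V^k$, $Y^k$, $W^k$ and $\Omega$. We have now used $b(2d+r+1)$ coordinates, so the points may be regarded as lying in $E^n$. The steps still have a common length, which is at least $s$. Strict inequalities persist, and

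$$(V^k,Y^{k-1}-X^k)=(p-1)(V^k,V^{k-1})$$

becomes strictly positive. Note also that for $j>k$ the point $X^j$ is a convex combination of $X^k,Y^k,\dots,Y^{j-1}$ with positive coefficients. From (17) and (19) we obtain

$$\begin{aligned}0<(V^k,Z-X^k)&<p^2\|V^k\|^2&&\text{for every } Z \text{ following } X^k \text{ in (20)};\\ (W^k,Z-Y^k)&>0&&\text{for every } Z \text{ following } Y^k \text{ in (20)}.\end{aligned} \tag{21}$$

For small $\beta$ we also have $\operatorname{diam}\Omega\le s(\sqrt d+2p-\tfrac12)$.

*The function.* Denote the points (20), in order, by $Z_1,\dots,Z_{2K+1}$. If $Z_i=X^k$, put

$$Q_i(Z)=(V^k,Z-X^k)\big[(V^k,Z-X^k)-p^2\|V^k\|^2\big]+\varepsilon\|Z-X^k\|^2.$$

If $Z_i=Y^k$, put

$$Q_i(Z)=-(W^k,Z-Y^k)+\varepsilon\|Z-Y^k\|^2.$$

Finally let $Q_0(Z)=\operatorname{dist}(Z,\Omega)-s/4+\varepsilon\|Z\|^2$. These functions are strongly convex, and $Q_i(Z_i)=0$ for $i\ge1$. By (21) we can fix $\varepsilon>0$ so small that $Q_i(Z_j)<0$ whenever $j>i\ge0$.

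Define $P_i=\lambda_i+\mu_iQ_i$ for $i=2K+1,\dots,0$ in turn, as follows. Choose $\lambda_i$ greater than all $\lambda_j$ with $j>i$ and, if $i\ge1$, greater than all $P_j(Z_i)$ with $j>i$. Then choose $\mu_i>0$ so large that $P_i(Z_j)<\lambda_j$ for all $j>i$. When $Z_i=X^k$, require in addition that

$$t\mu_i\|V^k\|^2=p^{J_k}\quad\text{for an integer } J_k\ge0. \tag{22}$$

The function $P=\max_iP_i$ is strongly convex and coincides with the quadratic $P_i$ near $Z_i$. It satisfies

$$P(Y^k)<P(X^k)<P(X^k+p^2V^k)\quad(0\le k<K);\qquad P(X^0)<\lambda_0. \tag{23}$$

The middle inequality holds because $Q_i(X^k+p^2V^k)>0$ when $Z_i=X^k$. The others follow from the ordering of the $\lambda_i$.

Let $f$ be the convolution of $P$ with an even $C^\infty$ probability density of sufficiently small support. Then $f$ is smooth and strongly convex, $f\ge P$, and (23) holds with $f$ in place of $P$. Near $Z_i$ the function $f$ differs from $P_i$ by a constant.

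By (22), $-t\nabla f(X^k)=p^{J_k+2}V^k$. Rule A thus tries the points $X^k+p^jV^k$ for $j=J_k+2,J_k+1,\dots$. By (23) and convexity it rejects those with $j\ge2$ and accepts $Y^k$. Also $\nabla f(Y^k)$ is a multiple of $W^k$, so it is orthogonal to $V^k$. Hence $Y^k$ is the unique minimum point on the ray, and rule B selects it too. In both cases the next iterate is $X^{k+1}$.

On $\mathfrak M_0$ we have $P_0\le f\le f(X^0)<\lambda_0$, so $\operatorname{dist}(Z,\Omega)<s/4$ there. Therefore $D\le s(\sqrt d+2p)$, which gives (9). The theorem is proved.

The function just constructed satisfies the hypotheses of ([1]), since its Hessian is bounded on the compact set $\mathfrak M_0$. Its condition number grows with the parameters of the construction and is not restricted.

**Theorem 3.** *Fix $p>1$ and $t>0$. For each of the rules A and B the following hold.*

*(a) If $\delta\to0$ and $n\delta^2\to\infty$, then*

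$$\ln K_n(\delta)=(1+o(1))\,\frac n{2\delta^2}\,\ln\frac p{p-1}. \tag{24}$$

*(b) There are positive $c_1,c_2,\delta_0,n_0$, depending only on $p$, such that for $n\ge n_0$ and $2^{-n}\le\delta\le\delta_0$,*

$$c_1\,n\min(n,\delta^{-2})\le\ln K_n(\delta)\le c_2\,n\min(n,\delta^{-2}). \tag{25}$$

*(c) As $n\to\infty$, there are functions and initial points for which*

$$\sum_k\|X^{k+1}-X^k\|\ge\left(\frac p{p-1}\right)^{(1/64-o(1))n^2}D. \tag{26}$$

*All the lower bounds are realized by strongly convex $C^\infty$ functions.*

**Proof.** By Theorem 1,

$$\ln K_n(\delta)\le\frac{n+1}2\left(m\ln\frac1q+\ln\frac{4(m+1)^2}{\delta}\right)+2\ln(n+1).$$

This gives the upper bound in (a), where $m\sim\delta^{-2}$. It also gives the upper bound in (b), where $\ln(1/\delta)\le\min(n,\delta^{-2})$.

For the lower bounds apply Theorem 2 with $r=\lfloor n/b\rfloor-2d-1$. Put $d_\delta=\lfloor(\delta^{-1}-2p)^2\rfloor$. If $\delta<1/(2p)$ and $d\le d_\delta$, the steps (9) are long. If $b\le d$, then (8) gives

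$$\ln K\ge\frac{r(b-1)}2\left(d\ln\frac1q-5\ln d+\ln c\right). \tag{27}$$

In (a) take $d=d_\delta$ and $b=\min(d,\lfloor\sqrt{n/d}\rfloor)$. Then $d\sim\delta^{-2}$, $b\to\infty$ and $bd=o(n)$. Conditions (7) eventually hold and $r(b-1)\sim n$, so (27) yields (24).

In (b) take $b=2$ and $d=\min(d_\delta,\lfloor n/8\rfloor)$. Then $r\ge n/4-2$. For small $\delta_0$ and large $n_0$, conditions (7) hold and (27) yields (25).

In (c) take $b=2$ and $d=\lfloor n/8\rfloor$. Then $\ln K\ge(1/64-o(1))n^2\ln(1/q)$, and the path has length at least $KD/(\sqrt d+2p)$. This completes the proof.

For bisection ($p=2$), formula (24) reads $K_n(\delta)=2^{(1+o(1))n/(2\delta^2)}$. We do not determine the leading constant when $n\delta^2$ stays bounded, and (26) is only a lower bound for the length.

The order $n^2$ also governs the other directions admitted in ([1]). Replace the gradient in (2) by any $l^k$ with

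$$(\nabla f(X^k),l^k)\ge\gamma\|\nabla f(X^k)\|\,\|l^k\|>0,$$

where $0<\gamma\le1$ is fixed. Repeat the proof of Theorem 1 with

$$m=n;\qquad e_j=-\frac{\nabla f(X^j)}{\|\nabla f(X^j)\|};\qquad \eta=\frac{\delta q^n(\gamma/2)^{n+1}}{n}.$$

The matrix with entries $(e_j,V^i)/\|V^i\|$ has order $n+1$, so it is singular. Its triangular part $i\ge j$ has diagonal entries at least $\gamma$ and all entries of modulus at most $1$. By back substitution, the inverse of this part has row-sum norm at most $\gamma^{-1}(2/\gamma)^n$. If (5) failed, then by (6) the remaining part would have norm at most $(\gamma/2)^{n+1}$, and the matrix would be invertible. Thus (5) holds, and with it (4) for this $\eta$. For fixed $p,\gamma$ and $2^{-n}\le\delta\le n^{-1/2}$, every such process therefore begins with at most $2^{O(n^2)}$ long steps. By (25), the gradient direction already attains this order in the exponent.

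## CITED LITERATURE

1. M. D. Maergoiz, *On the choice of a parameter in a minimization problem*, DAN (1969).
2. P. Manselli, C. Pucci, Geom. Dedicata, **38**, 211 (1991).
3. A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, J. Geom. Anal., **25**, 1211 (2015).
4. C. Gupta, S. Balakrishnan, A. Ramdas, *Path length bounds for gradient descent and flow*, arXiv:1908.01089.
5. A. Böhm, A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201.
6. J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.
7. M. Raydan, B. F. Svaiter, Comput. Optim. Appl., **21**, 155 (2002).
8. R. M. Dudley, J. Approx. Theory, **10**, 227 (1974).
9. E. M. Bronshtein, L. D. Ivanov, Siberian Math. J., **16**, 852 (1975).
10. B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.
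11. T. van Aardenne-Ehrenfest, N. G. de Bruijn, Simon Stevin, **28**, 203 (1951).
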